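\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}

\title{A Pathwise Proof of the Optimality of the Fisher Information
Threshold in Sequential Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar regression coefficient is to be estimated sequentially, with
i.i.d.\ regressors and a stopping rule that observes only the regressors.
Y{\i}lmaz, Moustakides and Wang showed that, under a constraint on the
variance of the estimator, the average sample number is smallest when
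sampling stops as the Fisher information reaches a threshold. Their proof
analyzes a Bellman equation by value iteration. We give a proof that
consists of one deterministic inequality and Wald's identity. Each sample
is charged the reduction in variance that it would produce if the
information were {\em exactly at the threshold}. The threshold rule then
minimizes variance plus charges on {\em every sample path}, and the
charges are i.i.d. The argument needs no optimal stopping theory and no
moment condition on the regressors. It also shows that the optimum
stopping time is unique and gives the Lagrange multiplier explicitly.
\end{abstract}

\section{Introduction}

We consider the sequential estimation of an unknown coefficient
$x\in\bR$ from the observations
\begin{equation}
\label{eq:model}
  y_t=h_t x+w_t,\quad t\in\bN=\{1,2,\ldots\},
\end{equation}
where the regressor $h_t$ is random and is observed together with $y_t$,
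and $w_t$ is noise. In channel estimation, for instance, $h_t$ is a pilot
symbol and $x$ is the channel gain. Since some regressors are more
informative than others, it pays to let them determine the number of
samples. The goal is to reach a prescribed variance with as few samples as
possible on average.

For stopping rules that use the entire history, the sequential
Cram\'er-Rao bound is attained only in exceptional cases \cite{Ghosh87}.
This has led to the study of rules driven by the observed Fisher
information. Such a rule was proposed in \cite{Grambsch83}. Optimality
results were obtained in \cite{Fellouris12} for continuous time, and in
\cite{Yilmaz14} for discrete time conditionally on the regressors. When
only the {\em unconditional} variance is constrained the problem is
harder, because accuracy on one realization can be traded against
accuracy on another. Y{\i}lmaz, Moustakides and Wang
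\cite[Theorem~1]{YMW} showed that a threshold on the Fisher information
is still optimum. They pass to a Lagrangian problem and its Bellman
equation. They then prove by induction that the value iterates are
monotone, concave and uniformly bounded, take the limit, and obtain the
threshold from the crossing of two cost curves.

General tools for related stopping problems are also available. Threshold
rules for random walks are treated in \cite{Woodroofe94,Sohr20}. The
shortest route to the theorem that we can extract from the literature is
the {\em monotone case} of Chow and Robbins \cite{Chow61,Chow71}, for which
\cite{Irle20} gives a concise treatment. It uses a Doob decomposition,
optional sampling at bounded times, and a passage to the limit. We compare
it with our proof in Section~\ref{sec:disc}.

In this paper we prove \cite[Theorem~1]{YMW} from the following
observation. If $u_t=h_1^2+\cdots+h_t^2$ and $b>0$, then the sequence
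\[
  \frac1{u_t}+\sum_{p=1}^t\left(\frac1b-\frac1{b+h_p^2}\right)
\]
goes down until $u_t$ reaches $b$ and goes up afterwards. At a stopping
time, the mean of the first term is proportional to the variance and the
mean of the second is proportional to the average sample number. The
theorem follows at once. The device of combining a pathwise bound by an
i.i.d.\ sum with Wald's identity is not ours. Robbins \cite{Robbins70}
used it for the house-selling problem, bounding an offer $z_t$ by
$b+\sum_{p\le t}(z_p-b)^+$; see also \cite{Ferguson10}. The general
principle that adding a suitable martingale makes a stopping problem
pathwise is developed in \cite{Davis94,Rogers02}. Our contribution is the
explicit i.i.d.\ sum above and the resulting proof, which we have not seen
elsewhere.

Section~\ref{sec:back} fixes the assumptions and proves the two textbook
facts that we use. Section~\ref{sec:opt} contains the proof of the
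theorem, followed by a supplement on the existence of the threshold, and
Section~\ref{sec:conc} concludes. Throughout, $1/0=\infty$.

\section{Background}
\label{sec:back}

The regressors $\{h_t\}$ are i.i.d., with a law that does not depend on
$x$, and $\Pro(h_1\ne0)>0$. Given the regressors, the noise samples
$\{w_t\}$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
We write
\[
  u_t\triangleq\sum_{p=1}^t h_p^2,\qquad
  v_t\triangleq\sum_{p=1}^t h_py_p,\qquad u_0\triangleq0 .
\]
Thus $v_t/u_t$ is the least squares (LS) estimator, and $u_t/\sigma^2$ is
the Fisher information under Gaussian noise.

Stopping times refer to the filtration
$\cH_t=\sigma\{\zeta,h_1,\ldots,h_t\}$, where $\zeta$ is uniform on
$[0,1]$ and independent of the data. The rules of \cite{YMW} are those
that ignore $\zeta$, so we admit randomized competitors as well. For any
stopping time $\cS$, finite or not, the event $\{\cS\ge t\}$ belongs to
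$\cH_{t-1}$ and is therefore independent of $h_t$. Hence, for any
measurable $g\ge0$,
\begin{equation}
\label{eq:wald}
  \Exp\left[\sum_{t=1}^{\cS}g(h_t)\right]
  =\sum_{t=1}^\infty\Exp[g(h_t)]\,\Pro(\cS\ge t)
  =\Exp[g(h_1)]\,\Exp[\cS],
\end{equation}
which is Wald's identity \cite{Wald47}.

A {\em sequential estimator} is a pair $(\cS,\hat x_{\cS})$ of an almost
surely finite stopping time and an estimator based on the data up to that
time. As in \cite[Section~II and Lemma~1]{YMW}, the estimator must be
unbiased for every $x$ given the regressors (and $\zeta$), and it must be
linear in $y_1,\ldots,y_{\cS}$ unless the noise is Gaussian. For this class
the classical Gauss-Markov and Cram\'er-Rao bounds take the following form.

\begin{lem}
\label{lem:var}
Every sequential estimator satisfies
$\Var(\hat x_{\cS})\ge\Exp[\sigma^2/u_{\cS}]$. If $u_{\cS}>0$ almost
surely, the LS estimator belongs to the class and gives equality.
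\end{lem}

\begin{IEEEproof}
Condition on the regressors and $\zeta$, so that $\cS$ is a constant $t$,
and write $\Exp'$ for the conditional expectation. Put
$s=\sum_{p\le t}h_pw_p$, so that $\Exp'[s^2]=\sigma^2u_t$. Then
\[
  \Exp'[(\hat x_t-x)s]=\sigma^2 .
\]
For a linear estimator $\sum_p a_py_p$ this holds because unbiasedness
means $\sum_p a_ph_p=1$. Under Gaussian noise $s/\sigma^2$ is the score,
and the identity is the derivative of $\Exp'[\hat x_t]=x$ with respect to
$x$. (Differentiation under the integral is valid in an exponential
family.) By the Cauchy-Schwarz inequality,
$\Exp'[(\hat x_t-x)^2]\ge\sigma^2/u_t$. The LS estimator is linear and its
error is $s/u_t$, so it is unbiased and gives equality. Averaging over the
regressors and $\zeta$ completes the proof.
\end{IEEEproof}

\section{Optimum Sequential Estimation}
\label{sec:opt}

For a target accuracy level $C>0$, the problem is
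\begin{equation}
\label{eq:problem}
  \min_{\cS,\hat x_{\cS}}\ \Exp[\cS]\quad\text{s.t.}\quad
  \Var(\hat x_{\cS})\le C .
\end{equation}

\subsection{The Optimum Stopping Time}

Fix a level $b>0$ and define
\begin{equation}
\label{eq:defs}
  \cT_b\triangleq\min\{t\in\bN:u_t\ge b\},\qquad
  d_t\triangleq\frac1b-\frac1{b+h_t^2},\qquad
  J_t\triangleq\frac1{u_t}+\sum_{p=1}^t d_p .
\end{equation}
The charge $d_t$ is the amount by which the $t$-th sample would lower
$1/u$ if it were taken at $u=b$. A sample taken below $b$ is worth at
least its charge, and a sample taken above $b$ is worth at most its
charge. This gives the following deterministic lemma.

\begin{lem}
\label{lem:path}
On every path with $\cT_b<\infty$ we have $J_t\ge J_{\cT_b}$ for all $t$,
and the inequality is strict for $t<\cT_b$.
\end{lem}

\begin{IEEEproof}
As long as $u_t=0$ we have $J_t=\infty>J_{\cT_b}$. Once $u_{t-1}>0$,
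\begin{equation}
\label{eq:incr}
  J_t-J_{t-1}
  =h_t^2\left[\frac1{b\,(b+h_t^2)}
  -\frac1{u_{t-1}(u_{t-1}+h_t^2)}\right],
\end{equation}
and the bracket has the sign of $u_{t-1}-b$. The increment is therefore
non-positive for $t\le\cT_b$ and non-negative for $t>\cT_b$. At
$t=\cT_b$ it is negative, since $h_{\cT_b}\ne0$.
\end{IEEEproof}

Taking expectations in Lemma~\ref{lem:path} gives the theorem of
\cite{YMW}, together with uniqueness.

\begin{thm}
\label{thm:main}
Let
\begin{equation}
\label{eq:rule}
  \cT=\min\left\{t\in\bN:u_t\ge\frac1{C''}\right\},
\end{equation}
with $C''>0$ chosen so that $\Exp[\sigma^2/u_{\cT}]=C$. Then $\cT$ and
the LS estimator $v_{\cT}/u_{\cT}$ solve \eqref{eq:problem}. Moreover,
every optimum stopping time equals $\cT$ almost surely.
\end{thm}

\begin{IEEEproof}
Take $b=1/C''$, so that $\cT=\cT_b$, and let
$\mu\triangleq\Exp[d_1]\in(0,1/b]$. Since $d_t\le h_t^2/b^2$ and
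$d_t\le1/b$, we have $\sum_{t\le\cT}d_t\le2/b$ on every path. Thus
$\Exp[\cT]<\infty$ by \eqref{eq:wald}. By Lemma~\ref{lem:var}, the LS
estimator at $\cT$ has variance $C$, so it is feasible.

Let $(\cS,\hat x_{\cS})$ be any feasible pair. By Lemma~\ref{lem:path},
$J_{\cS}\ge J_{\cT}$. Taking expectations and using \eqref{eq:wald} on
both sides, we get
\begin{equation}
\label{eq:key}
  \Exp\left[\frac1{u_{\cS}}\right]+\mu\,\Exp[\cS]\ \ge\
  \Exp\left[\frac1{u_{\cT}}\right]+\mu\,\Exp[\cT].
\end{equation}
By Lemma~\ref{lem:var},
$\Exp[1/u_{\cS}]\le C/\sigma^2=\Exp[1/u_{\cT}]$. Hence
$\Exp[\cS]\ge\Exp[\cT]$.

If $\Exp[\cS]=\Exp[\cT]$, then \eqref{eq:key} must be an equality, so
$J_{\cS}=J_{\cT}$ almost surely. The strict part of Lemma~\ref{lem:path}
gives $\cS\ge\cT$, and equality of the means gives $\cS=\cT$ almost surely.
\end{IEEEproof}

\vspace{2mm}
\underline{\bf\em Remarks:}
Inequality \eqref{eq:key} holds for every $b>0$ and every almost surely
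finite $\cS$, feasible or not. It says that $\cT_b$ minimizes the
Lagrangian cost $\Exp[\cS+\lambda\sigma^2/u_{\cS}]$ when
\begin{equation}
\label{eq:lambda}
  \lambda\sigma^2\,\Exp\left[\frac{h_1^2}{b\,(b+h_1^2)}\right]=1 .
\end{equation}
The expectation decreases continuously and strictly from $\infty$ to $0$
as $b$ runs over $(0,\infty)$, so each $\lambda>0$ determines exactly one
$b$. Thus \eqref{eq:lambda} gives the relation between multiplier and
threshold, which in \cite{YMW} is defined through the optimal cost
function.

\subsection{Selection of the Threshold}

Like its original, Theorem~\ref{thm:main} presupposes a threshold that
meets the target exactly. Such a threshold need not exist. Let $h_t=\pm1$
with equal probabilities, $\sigma^2=1$ and $C=3/4$. Threshold rules have
variances $1,\frac12,\frac13,\ldots$, and the best feasible one takes two
samples. Stopping at time $1$ if $h_1=1$, and at time $2$ otherwise, is
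also feasible and takes $3/2$ samples on average.

The next proposition gives a condition under which the threshold exists,
and solves \eqref{eq:problem} in all remaining cases. It is not used in
Theorem~\ref{thm:main}, and we prove it in the Appendix. For $b\ge0$ let
$\cT_b^+\triangleq\min\{t\in\bN:u_t>b\}$, and let
$C_0\triangleq\Exp[\sigma^2/h_1^2\mid h_1\ne0]\in(0,\infty]$.

\begin{pro}
\label{pro:exist}
The following stopping times, with the LS estimator, solve
\eqref{eq:problem}.
\begin{itemize}
\item[(a)] If $C\ge C_0$, stop at $\cT_0^+$, the time of the first
nonzero regressor.
\item[(b)] If $C<C_0$, stop at $\cT_b$ when $\zeta\le\theta$ and at
$\cT_b^+$ otherwise, where $b\in(0,\sigma^2/C]$ and $\theta\in[0,1]$ are
chosen to make the variance equal to $C$. Such a choice always exists.
\end{itemize}
If $h_1^2$ has no atom in $(0,\infty)$, then $\cT_b=\cT_b^+$ almost surely
in (b), and $C''=1/b$ satisfies the condition of Theorem~\ref{thm:main}.
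\end{pro}

For nondegenerate Gaussian regressors, for example, $C_0=\infty$ and
Theorem~\ref{thm:main} applies to every $C>0$.

\subsection{Discussions}
\label{sec:disc}

The sign check in \eqref{eq:incr} replaces the Bellman equation of
\cite{YMW}, the structural lemma on its solution \cite[Lemma~2]{YMW}, and
the appendix that proves that lemma.

The monotone case approach rests on the same elementary fact as ours,
namely that the gain $1/u-1/(u+h^2)$ decreases in $u$. It averages this
gain at the {\em current} state $u_{t-1}$ and sums the averages to form
the Doob decomposition of $1/u_t$. One then compares bounded stopping
times and verifies two limit conditions to remove the bound \cite{Irle20}.
In the present problem a further step is needed, because $1/u_t$ need not
be integrable. For standard Gaussian regressors
$\Exp[1/u_1]=\Exp[1/u_2]=\infty$, and if $\Pro(h_1=0)>0$ then
$\Exp[1/u_t]=\infty$ for all $t$. Evaluating the gain at the {\em fixed}
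state $b$, without averaging it, removes all of these steps. The
comparison is made before any expectation is taken, and all terms of $J_t$
are non-negative, so \eqref{eq:wald} applies as it stands.

The same proof covers other measures of accuracy. Let $\phi\ge0$ be convex
and strictly decreasing on $(0,\infty)$, with $\phi(0)=\phi(0+)$, and use
the charges $d_t=\phi(b)-\phi(b+h_t^2)$. Since $\phi(u)-\phi(u+h^2)$ is
non-increasing in $u$, the sequence $\phi(u_t)+\sum_{p\le t}d_p$ is again
smallest at $\cT_b$. Hence $\Exp[\phi(u_{\cS})]\le\Exp[\phi(u_{\cT_b})]$
implies $\Exp[\cS]\ge\Exp[\cT_b]$. Under Gaussian noise,
$\phi(u)=u^{-r/2}$ with $r>0$ corresponds to a constraint on the $r$-th
absolute moment of the LS error.

\section{Conclusions}
\label{sec:conc}

We have given a short proof that a threshold on the Fisher information
minimizes the average sample number in scalar linear regression under a
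variance constraint. Once each sample is charged its value at the
threshold, the threshold rule is best on every path, and Wald's identity
turns the total charge into a multiple of the average sample number. The
same inequality yields uniqueness, the Lagrange multiplier, and the
optimum rule when no threshold meets the target exactly.

\section*{Appendix: Proof of Proposition \ref{pro:exist}}

Since $u_t\to\infty$ almost surely, the times $\cT_b$ and $\cT_b^+$ are
almost surely finite.

(a) By Lemma~\ref{lem:var}, a feasible rule has $u_{\cS}>0$, that is,
$\cS\ge\cT_0^+$, almost surely. The LS estimator at $\cT_0^+$ has variance
$C_0\le C$, so it is feasible and therefore optimum.

(b) Let $\psi(b)\triangleq\Exp[\sigma^2/u_{\cT_b}]$. On almost every path,
$b\mapsto\cT_b$ is a non-decreasing, left-continuous step function whose
right limit at $b\ge0$ is $\cT_b^+$. Also
$\sigma^2/u_{\cT_b}\le\sigma^2/b$. Hence $\psi$ is non-increasing, and by
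dominated convergence it is left-continuous with
$\psi(b+)=\Exp[\sigma^2/u_{\cT_b^+}]$ for $b>0$. By monotone convergence,
$\psi(0+)=C_0>C$. It follows that
$b\triangleq\sup\{a>0:\psi(a)\ge C\}$ lies in $(0,\sigma^2/C]$ and
satisfies $\psi(b)\ge C\ge\psi(b+)$. Choose $\theta\in[0,1]$ such that
\[
  \theta\,\psi(b)+(1-\theta)\,\psi(b+)=C .
\]
The resulting rule $\cT$ has $\Exp[\sigma^2/u_{\cT}]=C$. We have
$u_{t-1}\le b$ for $t\le\cT$ and $u_{t-1}\ge b$ for $t>\cT$, so by
\eqref{eq:incr} the sequence $J_t$ is smallest at $\cT$. Thus
\eqref{eq:key} holds for this rule, and with Lemma~\ref{lem:var} it gives
$\Exp[\cS]\ge\Exp[\cT]$ for every feasible pair.

Finally, $\cT_b\ne\cT_b^+$ requires $h_t^2=b-u_{t-1}>0$ for some $t$.
Since $h_t$ is independent of $u_{t-1}$, this event has probability zero
when $h_1^2$ has no atom in $(0,\infty)$. In that case
$\psi(b)=\psi(b+)=C$. \hfill$\blacksquare$

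\end{document}
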